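# The Condition Number of Difficult Concave Minimization Problems on Dual Cyclic Polytopes

Claude

*Autonomous unpublished manuscript*

*Kalantari showed that a differentiable concave function can have a strong local minimum at every vertex of a given polytope. We determine how ill-conditioned such a function must be on the duals of cyclic polytopes, which have the most vertices for a given number $m$ of facets. Fix the dimension $n\ge 4$ and let $k=\lfloor n/2\rfloor$. The least condition number, taken over all such functions and all realizations of the polytope, is of order $m^{4k-4}$. Below this order, a function with condition number $\kappa$ fails to have a local minimum at a fraction of the vertices of order at least $\kappa^{-1/4}$. For $\kappa$ above a constant, an explicit construction attains this fraction up to a constant factor when $n=4,5$, and up to a factor $O((\log\kappa)^{k-2})$ in general, with arbitrarily prescribed values at the selected minima.*

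TEST PROBLEMS with many local solutions are a standard way of examining algorithms for

$$(P)\qquad \text{minimize}_{x\in\Omega}\ f(x),$$

in which $f$ is concave and $\Omega=\{x\in R^n: a_j^Tx\le b_j,\ j=1,\dots,m\}$ is an $n$-dimensional polytope with $m$ facets. Kalantari [1985] used sums of exponentials to make any chosen vertices strong (that is, strict) local minima with nearly prescribed values. He warned that the resulting problems might be ill-conditioned.

We ask whether this can be avoided. The author of a test problem is free to replace the exponentials by better functions, and also to move the facets while keeping the combinatorial type of $\Omega$. Can the combinatorial type alone force ill-conditioning, and if so, how much?

We measure conditioning in the usual way. A continuously differentiable $f$ is *$\kappa$-conditioned* on a convex set if, for some $\alpha>0$, the function $f+\alpha|x|^2/2$ is concave there and $f+\kappa\alpha|x|^2/2$ is convex there. For twice differentiable $f$, this means that the eigenvalues of $-\nabla^2f$ lie in $[\alpha,\kappa\alpha]$.

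Having many local minima does not in itself require a large $\kappa$. The function $-|x|^2$ has $\kappa=1$ and is minimized at every vertex of the cube $[-1,1]^n$. Moreover, by the Koebe–Andreev–Thurston theorem (see Schramm [1992]), every 3-polytope has a realization whose edges are all tangent to the unit sphere. Every vertex of that realization is a strong local minimum of $-|x|^2$.

The situation changes in dimension four. Call $\Omega$ *dual cyclic* if it is combinatorially equivalent to the polar of a cyclic polytope. These polytopes are simple and have the largest possible number of vertices (McMullen [1970]). For fixed $n$ that number is of order $m^k$, where $k=\lfloor n/2\rfloor$, so they realize the worst case of Kalantari's construction. We prove that, for fixed $n\ge4$, the least $\kappa$ for which all vertices of some dual cyclic polytope with $m$ facets can be local minima is

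$$\Theta(m^{4k-4}).$$

We also bound the number of local minima that must be given up when $\kappa$ is smaller.

The closest earlier results concern spheres. Chen and Padrol [2017] proved that dual cyclic polytopes with $n\ge4$ and $m$ large cannot be inscribed in a sphere, and Doolittle et al. [2020] showed that $m\ge n+4$ suffices. In our terms, a 1-conditioned function cannot have a *global* minimum at *every* vertex. Our lower bound needs larger $m$ than the latter result, but it covers local minima and nonquadratic functions, excludes a positive fraction of the vertices for each fixed $\kappa$, and gives the exact rate. Ickstadt, Theobald and von Stengel [2026] report that games built from these polytopes are numerically fragile. Our result proves a related kind of fragility for every realization.

Section 1 contains the lower bound. Section 2 gives a version of Kalantari's construction with a controlled condition number, and Section 3 uses it to generate the matching test problems. Throughout, $C$ denotes a positive constant that depends only on $n$ and may change from line to line.

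## 1. THE LOWER BOUND

We number the facets of a dual cyclic polytope according to the evenness condition of Gale [1963]. For $n=2k$, the active sets of the vertices are the unions of $k$ disjoint pairs of cyclically consecutive indices. For $n=2k+1$, they consist of the index $1$ and $k$ disjoint consecutive pairs from $\{2,\dots,m\}$, or of the index $m$ and $k$ such pairs from $\{1,\dots,m-1\}$.

**THEOREM 1.** *For each $n\ge4$ there is a constant $C$ with the following property. Let $\Omega\subset R^n$ be any dual cyclic polytope with $m$ facets, and let $f$ be $\kappa$-conditioned on $\Omega$. If $\kappa\le m^{4k-4}/C$, then at least $\kappa^{-1/4}m^k/C$ vertices of $\Omega$ are not local minima of problem* (P).

Between two local minima of a well-conditioned function, the change in the gradient cannot be nearly orthogonal to the change in position. The next lemma shows that cyclic combinatorics forces near-orthogonality.

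Call a list of rows $(a_j,b_j)\in R^{n+1}$ *alternating* if the minors of order $n+1$ of the matrix they form are all nonzero and of one sign.

**LEMMA 1.** *Let $n\ge4$ and $N\ge2$. Cut an alternating list of $Nn$ rows into $N$ consecutive blocks of $n$ rows, and suppose that the $a_j$ in each block are linearly independent. Let $v_p$ solve the equations $a_j^Tx=b_j$ of block $p$, and let $c_p$ be any nonnegative combination of the $a_j$ of that block. Then, for some $p<N$,*

$$|(c_{p+1}-c_p)^T(v_{p+1}-v_p)|\le (K/N)^{n-2}\,|c_{p+1}-c_p|\,|v_{p+1}-v_p|, \tag{1}$$

*where $K\ge1$ depends only on $n$.*

We first deduce the theorem and then prove the lemma.

*Proof of Theorem 1.* Case 1: $n=2k$.

The rows defining $\Omega$ form an alternating list. This is known (Shemer [1982], Sturmfels [1987]), and we recall the argument. A dependence among the rows can be written

$$\textstyle\sum_{j\in I}\lambda_j(b_j-a_j^Tx)\equiv\sum_{j\in J}\lambda_j(b_j-a_j^Tx),$$

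with $I,J$ disjoint and all $\lambda_j>0$. Evaluation at an interior point shows that neither set is empty. If the facets in $I$ met, then by simplicity some point of $\Omega$ would lie on exactly those facets, and the identity would fail there. The same holds for $J$.

By the evenness condition, any $k$ facets meet, and so do any $k+1$ facets that include two consecutive ones. Hence any $n+1$ rows are independent, and in a dependence among $n+2$ rows, consecutive indices $j,j+1$ receive opposite signs. By Cramer's rule, replacing row $j$ by row $j+1$ preserves the sign of a maximal minor. Such replacements connect all maximal minors, so the list is alternating.

Next, for $x,y\in\Omega$ put $d=y-x$ and $g=\nabla f(x)-\nabla f(y)$. Then

$$g^Td\ge\alpha|d|^2,\qquad g^Td\ge |g|^2/(\kappa\alpha). \tag{2}$$

Indeed, if $f$ is smooth then $g=Hd$, where $H$, the mean of $-\nabla^2f$ along the segment, has its eigenvalues in $[\alpha,\kappa\alpha]$. The general case follows by smoothing $f$ near segments in the interior of $\Omega$ and using the continuity of $\nabla f$. For $x\ne y$, (2) gives

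$$g^Td\ge\kappa^{-1/2}|g|\,|d|>0. \tag{3}$$

Suppose that $N$ vertices $v_1,\dots,v_N$ are local minima and that their active sets lie in $N$ disjoint intervals of $\{1,\dots,m\}$, taken in increasing order. Each $c_p=-\nabla f(v_p)$ is a nonnegative combination of the normals active at $v_p$. If $N\ge2$, apply Lemma 1 to the active rows. From (1) and (3) we obtain $\kappa^{-1/2}\le(K/N)^{n-2}$. Thus, in every case,

$$N\le R:=K\kappa^{1/(4k-4)}. \tag{4}$$

Now assume $\kappa\le(m/12kK)^{4k-4}$, so that $1\le R\le m/12k$. Choose $\lceil2R\rceil$ disjoint intervals of length $h=\lfloor m/\lceil2R\rceil\rfloor$. Then $h\ge4k$ and $h\ge m/6R$. Each interval contains the active sets of

$$\binom{h-k}{k}\ge(h/2k)^k\ge(m/12kR)^k$$

vertices. By (4), at least $R$ of the intervals contain the active set of no local minimum. The number of vertices that are not local minima is therefore at least

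$$R\,(m/12kR)^k=(12k)^{-k}K^{1-k}\,\kappa^{-1/4}m^k.$$

Case 2: $n=2k+1$.

By the evenness condition, facet 1 is a dual cyclic polytope of dimension $2k$ with $m-1$ facets. The restriction of $f$ to it is $\kappa$-conditioned. A vertex that is not a local minimum on this facet is not one on $\Omega$, so Case 1 applies. ∎

To prove Lemma 1, we show that the subspaces spanned by consecutive normals can turn only through a bounded total angle. Consider an alternating list of $M\ge n+1$ rows in which every $n$ of the $a_j$ are independent. For $1\le l\le n$, define the unit $l$-vectors

$$\omega_l(j)=\frac{a_j\wedge\dots\wedge a_{j+l-1}}{|a_j\wedge\dots\wedge a_{j+l-1}|}.$$

For $j\le M-l$, let $\theta_l(j)\in[0,\pi]$ be the angle between $\omega_l(j)$ and $\omega_l(j+1)$.

**LEMMA 2.** *For such a list, $\sum_{l,j}\theta_l(j)\le B$, where $B\ge1$ depends only on $n$.*

*Proof.* A sequence of points in general position in $R^d$ is *homogeneous* if all its increasing $(d+1)$-tuples have the same orientation. We use the following result of Bárány, Matoušek and Pór [2016, Theorem 1.2 with Lemma 2.1].

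> Delete the last coordinate from a homogeneous sequence in $R^{d+1}$. If the resulting sequence in $R^d$ is in general position, then it splits into homogeneous consecutive pieces, with neighboring pieces sharing an endpoint. The number of pieces is bounded in terms of $d$ alone.

They state this for $d\ge2$. For $d=1$ it is the elementary fact that a linear function has at most three monotone pieces along a convex polygonal arc.

Let $r_j=(a_j,b_j)$, $y_0=0$ and $y_j=r_1+\dots+r_j$. By multilinearity, the orientation determinant of an increasing $(n+2)$-tuple of the $y_j$ is a sum of maximal minors of the list. Hence $y_0,\dots,y_M$ is homogeneous.

Make a generic linear change of coordinates and delete the coordinates one at a time. We find that, for a generic linear map $\Phi:R^{n+1}\to R^l$, the sequence $\Phi y_j$ splits into at most $B_0=B_0(n)$ homogeneous pieces. The determinant

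$$D_j=\det(\Phi r_j,\dots,\Phi r_{j+l-1})$$

gives the orientation of $\Phi y_{j-1},\dots,\Phi y_{j+l-1}$. So $D_j$ and $D_{j+1}$ have the same sign unless two pieces meet at one of the indices $j,\dots,j+l-1$. The sequence $D_j$ thus changes sign at most $lB_0$ times. By approximation, this bound holds for every $\Phi$ for which no $D_j$ vanishes.

We now average over projections, as Milnor [1950] did for total curvature. Take $\Phi(a,b)=Ga$, where $G$ is an $l\times n$ matrix of independent standard normal variables. Almost surely no $D_j$ vanishes.

Let $S$ be the span of $a_{j+1},\dots,a_{j+l-1}$. We can write $\omega_l(j)=\xi\wedge z$ and $\omega_l(j+1)=\xi\wedge z'$, where $\xi$ is a unit $(l-1)$-vector representing $S$, and $z,z'\in S^\perp$ are unit vectors at angle $\theta_l(j)$. Conditionally on the restriction of $G$ to $S$, the numbers $D_j,D_{j+1}$ have the signs of $u^Tz,u^Tz'$ for a standard normal vector $u\in S^\perp$. These signs differ with probability $\theta_l(j)/\pi$. Hence $\sum_j\theta_l(j)\le\pi lB_0$, and we may take $B=\pi n^2B_0$. ∎

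*Proof of Lemma 1.* By continuity we may assume that every $n$ of the $a_j$ are independent. By scaling the rows we may assume that $|a_j|=1$.

Call the union of blocks $p$ and $p+1$ a *window*, and assign $\theta_l(j)$ to each window that contains rows $j,\dots,j+l$. An angle is assigned to at most two of the $N-1$ windows. By Lemma 2, there is a window whose angles sum to at most $\eta=4B/N$. Renumber its rows $1,\dots,2n$, and put $d=v_{p+1}-v_p$ and $g=c_{p+1}-c_p$. We show that

$$|g^Td|\le(10\eta)^{n-2}|g|\,|d|, \tag{5}$$

which is (1) with $K=40B$. We may assume $\eta\le1/10$, since otherwise (5) is trivial.

Let $\Pi_l(j)$ be the orthogonal projection onto the span of $a_j,\dots,a_{j+l-1}$. We claim that

$$|\Pi_2(j)d|\le2\eta^{n-2}|d|,\qquad j=1,\dots,2n-1. \tag{6}$$

For $i=1,\dots,n+1$, let $x_i$ solve the equations of rows $i,\dots,i+n-1$. Thus $x_1=v_p$ and $x_{n+1}=v_{p+1}$. For $i\le n$, define the unit vector $e_i$ by

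$$e_i^Tz=\det(a_{i+1},\dots,a_{i+n-1},z)\,/\,|a_{i+1}\wedge\dots\wedge a_{i+n-1}|.$$

Then $x_{i+1}-x_i=t_ie_i$, where

$$t_i\,e_i^Ta_{i+n}=b_{i+n}-a_{i+n}^Tx_i=\frac{\det(r_i,\dots,r_{i+n})}{\det(a_i,\dots,a_{i+n-1})}$$

and $r_j=(a_j,b_j)$. Each $\theta_n(j)$ is $0$ or $\pi$, so in our window it is $0$. The determinants of $n$ consecutive normals therefore have one sign, and hence so do the $t_i$. The angle between $e_i$ and $e_{i+1}$ is $\theta_{n-1}(i+1)$, so any two of the $e_i$ make an angle of at most $\eta$. It follows that

$$\textstyle\sum_i|t_i|\le2|d|. \tag{7}$$

Fix $i$, and let $\mu_l$ be the maximum of $|\Pi_l(j)e_i|$ over $1\le j\le2n-l+1$. Then $\mu_n=1$. For $l<n$, the operator $\Pi_l(j+1)-\Pi_l(j)$ has norm $\sin\theta_l(j)$ and vanishes on the kernel of $\Pi_{l+1}(j)$. Hence

$$|\Pi_l(j+1)e_i-\Pi_l(j)e_i|\le\theta_l(j)\,\mu_{l+1}.$$

Since $\Pi_l(i+1)e_i=0$, summing over $j$ gives $\mu_l\le\eta\mu_{l+1}$. Thus $\mu_2\le\eta^{n-2}$. Together with $d=\sum_i t_ie_i$ and (7), this proves (6).

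We turn to $g$. Write $c_p=\sum_{j\le n}\lambda_ja_j$ and $c_{p+1}=\sum_{j>n}\lambda_ja_j$ with $\lambda_j\ge0$, and let $u_j=a_{j+1}-a_j$. Summation by parts gives

$$\textstyle g=\tau a_n+\sum_{j=1}^{2n-1}w_ju_j$$

for a real $\tau$, where $w_j=\sum_{i\le j}\lambda_i$ for $j<n$ and $w_j=\sum_{i>j}\lambda_i$ for $j\ge n$. In particular, all $w_j\ge0$. Put $W=\sum_jw_j|u_j|$. From (6),

$$|g^Td|\le2\eta^{n-2}|d|\,(|\tau|+W). \tag{8}$$

Now $a_j\wedge u_j=\cos(\theta_1(j)/2)\,|u_j|\,\omega_2(j)$ and $|a_n-a_j|\le\eta$. Therefore

$$\langle a_n\wedge u_j,\ \omega_2(1)\rangle\ge(\cos(\eta/2)\cos\eta-\eta)\,|u_j|\ge|u_j|/2.$$

Multiplying by $w_j$ and summing, we obtain $|g|\ge|a_n\wedge g|\ge W/2$. Consequently $|\tau|\le|g|+W\le3|g|$. Substitution in (8) gives $|g^Td|\le10\eta^{n-2}|g||d|$, which implies (5). ∎

**COROLLARY 1.** *Let $\Omega\subset R^n$ be a dual cyclic polytope with $m$ facets, where $n\ge4$.*

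(i) *If $m\ge C$, then every concave quadratic fails to have a strong local minimum at $m^k/C$ or more vertices.*

(ii) *Let $2\le j\le k$. If $f$ is $\kappa$-conditioned on $\Omega$ and every vertex is a local minimum, then $\kappa\ge(m-n)^{4j-4}/C_j$, where $C_j$ depends only on $j$. In particular, for $m=2n$ the required condition number grows faster than every power of $n$.*

*Proof.* (i): By concavity, the derivative along each edge leaving a strong local minimum is positive. This remains true after subtracting a small multiple of $|x|^2$. A linear change of variables then makes the quadratic 1-conditioned, and Theorem 1 applies.

(ii): In even dimension, two consecutive facets meet in a dual cyclic polytope with two fewer dimensions and two fewer facets. Together with Case 2 above, this shows that $\Omega$ has a dual cyclic face of dimension $2j$ with $m-n+2j$ facets. Apply Theorem 1 to that face. ∎

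## 2. A CONSTRUCTION METHOD WITH CONTROLLED CONDITIONING

Like Kalantari, we start from vectors $c_v$ that expose the chosen vertices. In place of his exponentials, we use a Moreau envelope of a maximum of affine functions. Inequality (10) below is the smooth convex interpolation condition of Taylor, Hendrickx and Glineur [2017], and Theorem 2 is a consequence of their work. We include a direct proof.

**THEOREM 2.** *Let $V$ be a set of vertices of a polytope $\Omega$. For each $v\in V$, let $c_v$ be a vector such that $v$ is the only maximizer of $c_v^Tx$ on $\Omega$. Suppose that $\alpha,\rho>0$ satisfy*

$$c_v^T(v-w)\ge\alpha|v-w|^2,\qquad |c_v-c_w|\le\rho|v-w|\qquad(v,w\in V). \tag{9}$$

*Then, for any real numbers $\beta_v$, there is a function $f$ such that:*

(i) *$f$ is $(1+2\rho^2/\alpha^2)$-conditioned on $R^n$.*

(ii) *$f(v)=\beta_v$ for all $v\in V$.*

(iii) *Every $v\in V$ is a strong local minimum of problem* (P).

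*Proof.* We may assume that $V$ is nonempty. Put

$$L=2\rho^2/\alpha,\qquad q_v=c_v-\alpha v,\qquad h_v=-\varepsilon\beta_v-\alpha|v|^2/2,$$

where $\varepsilon>0$ is so small that $\varepsilon|\beta_v-\beta_w|\le\alpha|v-w|^2/4$ on $V$. By (9) we have $(c_v-c_w)^T(v-w)\ge2\alpha|v-w|^2$, and hence $|q_v-q_w|\le|c_v-c_w|$. It follows that

$$\begin{aligned}h_v-h_w-q_w^T(v-w)&=\varepsilon(\beta_w-\beta_v)+c_w^T(w-v)-\alpha|v-w|^2/2\\&\ge\alpha|v-w|^2/4\ \ge\ |q_v-q_w|^2/2L.\end{aligned} \tag{10}$$

Let $\ell_w(y)=h_w+q_w^T(y-w)+|q_w|^2/2L$, and define

$$h(x)=\min_y\Big\{\max_{w\in V}\ell_w(y)+\tfrac L2|x-y|^2\Big\},\qquad f(x)=-\frac1\varepsilon\Big(h(x)+\frac\alpha2|x|^2\Big). \tag{11}$$

(i): As a Moreau envelope, $h$ is convex and has an $L$-Lipschitz gradient, given by $\nabla h(x)=L(x-y)$ at the minimizing $y$. Thus $f$ is $(1+L/\alpha)$-conditioned.

(ii): Let $y=v-q_v/L$. Inequality (10) says exactly that $\ell_v(y)\ge\ell_w(y)$ for all $w\in V$. Hence $q_v=L(v-y)$ is a subgradient of $\max_w\ell_w$ at $y$, so $y$ is the minimizer in (11) for $x=v$. This gives $h(v)=h_v$ and $\nabla h(v)=q_v$. Therefore $f(v)=\beta_v$ and $\nabla f(v)=-c_v/\varepsilon$.

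(iii): Since $v$ is the only maximizer of $c_v^Tx$ on a polytope, $c_v^T(v-x)/|x-v|$ has a positive lower bound on $\Omega\setminus\{v\}$. Hence $f(x)>f(v)$ for all $x\in\Omega\setminus\{v\}$ near $v$. ∎

## 3. TEST PROBLEMS ON DUAL CYCLIC POLYTOPES

**THEOREM 3.** *For each $n\ge4$ there is a constant $C$ with the following property. For every $m>n$ there is a dual cyclic polytope $\Omega\subset R^n$ with $m$ facets which has, for each $\kappa\ge C$, a set $V$ of vertices such that:*

(i) *For any real numbers $\beta_v$, some function that is $\kappa$-conditioned on $R^n$ has a strong local minimum on $\Omega$, of value $\beta_v$, at every $v\in V$.*

(ii) *$V$ omits at most $C\kappa^{-1/4}(\log\kappa)^{k-2}m^k$ vertices.*

(iii) *$V$ contains every vertex if $\kappa\ge Cm^{4k-4}$.*

*Proof.* Case 1: $n=2k$.

Let $\zeta=e^{2\pi i/m}$, and let $U$ be the set of $m$th roots of unity. Define

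$$\gamma(e^{i\theta})=(\cos\theta,\sin\theta,\dots,\cos k\theta,\sin k\theta),\qquad p_x(z)=1+\gamma(z)^Tx,$$

$$\Omega=\{x: p_x(z)\ge0\ \text{for all}\ z\in U\}. \tag{12}$$

This is the polar of the trigonometric cyclic polytope with vertices $-\gamma(z)$, $z\in U$ (Gale [1963]). The active set of a vertex $v$ is a union of disjoint pairs, $S(v)=\{z_1,\zeta z_1,\dots,z_k,\zeta z_k\}$. Put

$$c_v=-\sum_{z\in S(v)}\gamma(z),\qquad \sigma(v)=\min_i\prod_{j\ne i}|z_i-z_j|. \tag{13}$$

We claim that, for all vertices $v,w$,

$$|c_v-c_w|\le C|v-w|,\qquad c_v^T(v-w)\ge\sigma(v)^2|v-w|^2/C. \tag{14}$$

We first derive the three assertions from this claim.

(i): For $0<\delta\le1$, let $V=\{v:\sigma(v)\ge\delta\}$. By (14), each $c_v$ exposes $v$, and (9) holds with $\alpha=\delta^2/C$ and $\rho=C$. Theorem 2 gives a condition number of at most $C_1\delta^{-4}$, where $C_1\ge1$ depends only on $n$. We take $\delta=(C_1/\kappa)^{1/4}$.

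(ii): An omitted vertex is determined by a point $z_i$ attaining the minimum in (13) and by $k-1$ integers $e_j$ with $z_j=\zeta^{e_j}z_i$ and $0<|e_j|\le m/2$. Since $|1-\zeta^{e_j}|\ge4|e_j|/m$, these integers satisfy $\prod_j(|e_j|/m)<\delta$. The number of omitted vertices is therefore at most

$$2^{k-1}m^k\,\mathrm{vol}\Big\{y\in[0,1]^{k-1}:\prod_jy_j<\delta\Big\}=2^{k-1}m^k\,\delta\sum_{i=0}^{k-2}\frac{(\log(1/\delta))^i}{i!}.$$

(iii): Distinct points of $U$ are at least $4/m$ apart, so every vertex has $\sigma(v)\ge m^{1-k}$. This is at least $\delta$ when $\kappa\ge C_1m^{4k-4}$.

It remains to prove (14). Let $P_v(z)=\prod_{y\in S(v)}(z-y)$, and let $\|\cdot\|$ denote the largest modulus of the coefficients of a polynomial. The expression $z^kp_v(z)$ is a polynomial of degree at most $2k$ that vanishes on $S(v)$, so

$$z^kp_v(z)=A_vP_v(z)$$

for a constant $A_v$. Its middle coefficient is 1. Since $m>2k$ and $p_v$ is nonnegative with mean 1 on $U$, discrete Fourier inversion shows that all its coefficients have modulus at most 1. Also $\|P_v\|\le4^k$. Hence $4^{-k}\le|A_v|\le1$.

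We pass from $z^kp_v$ to $P_v$ by dividing by the leading coefficient, and back by dividing by the middle coefficient. All coefficients are bounded, and both divisors are bounded away from zero. Therefore

$$|v-w|/C\le\|P_v-P_w\|\le C|v-w|. \tag{15}$$

The components of $-c_v$ are the real and imaginary parts of the first $k$ power sums of the roots of $P_v$. By Newton's identities, these power sums are fixed polynomials in the coefficients of $P_v$. The first inequality of (14) thus follows from (15).

For the second inequality, write $\sigma=\sigma(v)$ and

$$T=c_v^T(v-w)=\sum_{z\in S(v)}p_w(z).$$

Every term of this sum is nonnegative, so

$$|P_w(z)|\le4^kT\qquad(z\in S(v)). \tag{16}$$

We shall also use a consequence of the triangle inequality. If $y,y'$ are neighbors in $U$ and $z\in U\setminus\{y'\}$, then

$$|z-y|\le2|z-y'|. \tag{17}$$

By (17), $|P_v'(z)|\ge2^{1-k}\sigma^2\cdot4/m$ for each $z\in S(v)$. The polynomial $P_w-P_v$ has degree less than $2k$. Lagrange interpolation on $S(v)$, together with (15) and (16), gives

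$$|v-w|\le CmT/\sigma^2. \tag{18}$$

This estimate suffices when $w$ is near $v$. For distant $w$ we interpolate an approximate square root. No two of $z_1,\dots,z_k$ are neighbors. We can therefore label each of the $k$ pairs of $S(w)$ as $\{y_j,y_j'\}$ in such a way that no $y_j'$ equals any $z_i$. Let

$$Q_v(z)=\prod_i(z-z_i),\qquad Q_w(z)=\prod_j(z-y_j).$$

By (17) and (16), $|Q_w(z_i)|^2\le2^k|P_w(z_i)|\le8^kT$. Also $|Q_v'(z_i)|\ge\sigma$, and $Q_w-Q_v$ has degree less than $k$. Interpolation at $z_1,\dots,z_k$ gives $\|Q_w-Q_v\|\le C\sqrt T/\sigma$. Moreover, $\|P_v-Q_v^2\|$ and $\|P_w-Q_w^2\|$ are at most $C/m$, because in each case the roots are moved by at most $2\pi/m$. By (15),

$$|v-w|\le C(\sqrt T/\sigma+1/m). \tag{19}$$

Use (18) if $\sqrt T/\sigma\le1/m$, and (19) otherwise. In both cases $|v-w|\le C\sqrt T/\sigma$, which proves (14).

Case 2: $n=2k+1$.

Let $\Omega_0\subset R^{2k}$ be the polytope (12) with $m-1$ facets, put $s(x)=p_x(1)$, and define

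$$\Omega=\{(x,t):x\in\Omega_0,\ |t|\le s(x)\}. \tag{20}$$

The constraint $s(x)\ge0$ has been replaced by two constraints. If we number them $1$ and $m$ and keep the others in their circular order, the evenness condition shows that $\Omega$ is dual cyclic. Its vertices are the points $v'=(v,t)$, where $v$ is a vertex of $\Omega_0$ and $t=\pm s(v)$. Set

$$c_{v'}=(c_v-s(v)\gamma(1),\ t). \tag{21}$$

For another vertex $w'=(w,u)$, let $E=s(v)s(w)-tu\ge0$. Since $|\gamma(1)|^2=k$, direct calculation gives

$$c_{v'}^T(v'-w')=c_v^T(v-w)+E,$$

$$|v'-w'|^2=|v-w|^2+(s(v)-s(w))^2+2E\le(k+1)(|v-w|^2+E).$$

Define $\sigma(v')=\sigma(v)$, which is at most $2^{k-1}$. The two relations above give the second inequality of (14) for $\Omega$, and (21) gives the first. Assertions (i)–(iii) follow as in Case 1, with at most twice as many omitted vertices. ∎

The proof yields the following generator.

*Step 1.* Choose $n\ge4$, $m>n$ and $\delta\in(0,1]$. Form $\Omega$ by (12) or (20).

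*Step 2.* Select any set $V$ of vertices with $\sigma(v)\ge\delta$, and any values $\beta_v$. Compute the vectors $c_v$ by (13) or (21).

*Step 3.* Compute $\alpha$ and $\rho$ satisfying (9), and define $f$ by (11).

With the best such $\alpha$ and $\rho$, the condition number is $O(\delta^{-4})$ for fixed $n$, independently of $m$ and of the $\beta_v$. If an analytic objective is wanted, convolve $f$ with a narrow Gaussian. This preserves the bound on the condition number and the selected strong local minima, and changes the values by an arbitrarily small amount.

## 4. CONCLUSION

From dimension four on, the combinatorial type of the feasible region can force ill-conditioning in Kalantari's worst case. For dual cyclic polytopes of fixed dimension $n\ge4$, making every vertex a local minimum requires a condition number of order $m^{4\lfloor n/2\rfloor-4}$, however the facets are placed. On a suitable realization this order also suffices, even with all vertex values prescribed exactly. Most of the cost is due to a small share of the vertices: any fixed fraction less than one of McMullen's bound is attained with a condition number independent of $m$.

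Two questions remain open here. For $n\ge6$, our upper and lower bounds on the number of lost minima at intermediate $\kappa$ differ by a factor $(\log\kappa)^{k-2}$. We also do not know whether other polytopes that attain McMullen's bound admit better-conditioned worst cases than the dual cyclic ones.

## REFERENCES

BÁRÁNY, I., J. MATOUŠEK AND A. PÓR. 2016. Curves in $R^d$ Intersecting Every Hyperplane at Most $d+1$ Times. *J. Eur. Math. Soc.* **18,** 2469–2482. (Numbering as in arXiv:1309.1147.)

CHEN, H., AND A. PADROL. 2017. Scribability Problems for Polytopes. *European J. Combin.* **64,** 1–26.

DOOLITTLE, J., J.-P. LABBÉ, C. E. M. C. LANGE, R. SINN, J. SPREER AND G. M. ZIEGLER. 2020. Combinatorial Inscribability Obstructions for Higher Dimensional Polytopes. *Mathematika* **66,** 927–953.

GALE, D. 1963. Neighborly and Cyclic Polytopes. *Proc. Sympos. Pure Math.* **7,** 225–232.

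ICKSTADT, C., T. THEOBALD AND B. VON STENGEL. 2026. Equilibrium Numbers in Non-Square Bimatrix Games. arXiv:2609.14233.

KALANTARI, B. 1985. Construction of Difficult Linearly Constrained Concave Minimization Problems. *Opns. Res.* **33,** 222–227.

McMULLEN, P. 1970. The Maximum Numbers of Faces of a Convex Polytope. *Mathematika* **17,** 179–184.

MILNOR, J. W. 1950. On the Total Curvature of Knots. *Ann. Math.* **52,** 248–257.

SCHRAMM, O. 1992. How to Cage an Egg. *Invent. Math.* **107,** 543–560.

SHEMER, I. 1982. Neighborly Polytopes. *Israel J. Math.* **43,** 291–314.

STURMFELS, B. 1987. Cyclic Polytopes and $d$-Order Curves. *Geom. Dedicata* **24,** 103–107.

TAYLOR, A. B., J. M. HENDRICKX AND F. GLINEUR. 2017. Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods. *Math. Program.* **161,** 307–345.
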